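# Exact Softmax Abstractions of Polynomial Size Exist for Global Two-Safety with Any Fixed Number of Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verifiers for confidence-based 2-safety properties replace softmax by piecewise-linear constraints and accept spurious counterexamples in return. We prove that, for every fixed number of classes, this loss can be removed at a polynomial cost in size. For each $L$ there is a piecewise-linear abstraction of the confidence test, of size polynomial in $L$, that is sound for all ReLU networks and complete for all rational verification queries of length at most $L$. The same holds for every fixed specification that is first-order definable with exponentiation and reads a fixed number of real values. Exact verification of these properties therefore lies in coNP/poly, without Schanuel's conjecture. The result is non-uniform: we bound the size of the abstraction, not the time needed to find it. Its core is a strengthening of the polylogarithmic bound on rational points conjectured by Wilkie and proved by Binyamini, Novikov and Zak, whose parametrization lemma we use. Every set definable in the real exponential field has a semialgebraic subset of description length polynomial in $L$ that contains all its $L$-bit rational points. We also show that the coNP/poly bound fails for some analytic confidence functions arbitrarily close to softmax.

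## 1 Introduction

A classifier used for lending, hiring or vehicle control should treat similar inputs alike. No non-constant classifier on a connected domain can do so everywhere, because it has a decision boundary. Athavale et al. [1] resolve this by requiring agreement only when one of the two inputs is classified with high confidence. Their *confidence-based 2-safety* covers both global robustness and global fairness.

Confidence is computed by softmax, a transcendental function, while solvers such as Marabou [2] reason about piecewise-linear constraints. We ask whether a small system of such constraints can stand in for softmax without ever changing the verdict.

*Approximate reasoning about softmax.* For $n$ classes, the abstraction of [1] has confidence error at most $(n-2)/(\sqrt{n-1}+1)^2+2\delta$, where $\delta$ is the error of a linearized sigmoid. This is about $0.17$ for three classes, and it leaves a range of thresholds undecided on the COMPAS benchmark. More accurate abstractions are named there as future work. Other approaches use convex bounds [3], threshold-dependent linear relaxations [4] and differential zonotopes [5]. These are sound, but they are also relaxations.

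Raising the precision does not evidently close the gap. Suppose that a candidate counterexample has logits $(0,a,b)$ with $a,b$ negative rationals. Its confidence exceeds $\kappa$ exactly when
$$e^a+e^b<1/\kappa-1. \tag{1}$$
With a single exponential, polynomially many digits settle such a comparison [6]. With two, we know of no polynomial bound on the number of digits needed.

*Exact reasoning about softmax.* Verification with exponential activations can be expressed in the theory of the real exponential field [7]. That theory is decidable if Schanuel's conjecture holds [8], and its decidability is otherwise open. In special cases a change of variables reduces the problem to real algebra with the constant $e$ [9, 10]. The resulting polynomials can have exponential degree, so this does not give small piecewise-linear encodings.

*Our contributions.* We prove that small exact abstractions exist, without bounding the precision needed in (1).

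- For each set $S$ definable in the real exponential field, the $L$-bit rational points of $S$ lie in a semialgebraic subset of $S$ of length polynomial in $L$ (Theorem 1). Every fixed first-order formula with exponentials can thus be evaluated exactly on rational inputs by polynomial-size circuits.
- Every fixed definable specification on a fixed number of real values has a piecewise-linear abstraction of size polynomial in $L$ that is sound, and complete for queries of length at most $L$ (Theorem 2). The input dimension, width and depth of the network are limited only by $L$.
- For every fixed number of classes, exact confidence-based 2-safety is in coNP/poly and is coNP-hard, and its abstractions are computable (Theorem 3). Fixed properties with quantifier alternation over a fixed number of observed values are in PH/poly (Theorem 4).
- There are analytic confidence functions, arbitrarily close to softmax, for which exact global robustness is not in coNP/poly (Theorem 5).

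The degrees of our polynomial bounds depend on the specification, and hence on the number of classes.

The proof of Theorem 1 builds on the determinant method of Bombieri and Pila [11] and the induction of Pila and Wilkie [12]. From Binyamini, Novikov and Zak [13] we take a parametrization lemma and the device of truncating the exponential. Habegger [14] applied the determinant method to points *near* a definable set. These works count exceptional rational points, and they do not tell us on which side of a boundary a point lies. Our addition is an induction on relative boundaries that decides this for all points at once. Balaji and Datta [15] earlier used non-uniformity in place of a separation bound, by a different method, for sums of square roots of unary integers.

## 2 Background

### 2.1 Networks and Piecewise-Linear Constraints

A network consists of affine layers with rational coefficients and ReLU activations. It maps an input $x$ to logits $z=f(x)\in\mathbb R^n$. We put
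$$\operatorname{softmax}(z)_i=\frac{e^{z_i}}{\sum_j e^{z_j}},\qquad \operatorname{conf}(z)=\max_i\operatorname{softmax}(z)_i ,$$
and $\operatorname{class}(z)$ is the least index of a largest logit. All arithmetic is over the reals.

A *PL formula* is a Boolean combination of strict and weak linear inequalities with rational coefficients. Its *length* is its number of bits. PL formulas express ReLU, maxima, absolute values, categorical features and the comparison of classes. Their satisfiability problem is NP-complete, as is ReLU reachability [16].

The classes coNP/poly and PH/poly are coNP and the polynomial hierarchy with advice of polynomial length. The advice depends only on the input length.

### 2.2 Two-Safety and Self-Composition

Let the input domain and the similarity condition $\operatorname{cond}(x,x')$ be given by PL formulas. For robustness, the condition is $|x_i-x_i'|\le\epsilon_i$ for all $i$. For fairness, it says that the sensitive features differ and the others are close.

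**Definition 1 (Confidence-based 2-safety [1]).** A network $f$ is *2-safe* at threshold $\kappa$ if all $x,x'$ in the domain satisfy
$$\operatorname{cond}(x,x')\wedge\operatorname{conf}(f(x))>\kappa\ \Longrightarrow\ \operatorname{class}(f(x))=\operatorname{class}(f(x')).$$

Self-composition describes the two executions by two copies of the network's constraints. Every part of a counterexample is then described by a PL formula, except for the confidence test.

### 2.3 Definable Sets and Rational Points

A set $S\subseteq\mathbb R^k$ is *definable* if it is described by a first-order formula over $(\mathbb R,+,\cdot,<,\exp)$, with real constants allowed. Softmax, logarithms, entropy and real powers of positive numbers are definable.

A *semialgebraic set of length $\ell$* is given by a quantifier-free formula of $\ell$ bits whose atoms are inequalities between integer polynomials. Polynomials are written densely, so membership of a rational point can be tested in polynomial time.

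We write $\mathbb Q_L^k$ for the set of points $a/b$ with $a\in\mathbb Z^k$, $b\in\mathbb Z$, $\|a\|_\infty\le2^L$ and $1\le b\le2^L$. Throughout, $L\ge2$.

## 3 Exact Verification of Confidence-Based Properties

### 3.1 Encoding Properties as Queries and Specifications

We separate the large piecewise-linear part of a verification problem from its small transcendental part.

**Definition 2.** A *query* is a PL formula $\Phi(u,y)$, where $y\in\mathbb R^s$ is the *interface* and $u$ has any dimension. We put $\operatorname{Reach}(\Phi)=\{y:\exists u\,\Phi(u,y)\}$. A *specification* is a definable set $V\subseteq\mathbb R^s\times\mathbb R^p$. For a parameter $\theta\in\mathbb Q^p$, its set of *violations* is $V_\theta=\{y:(y,\theta)\in V\}$. The pair $(\Phi,\theta)$ is *safe* if $\operatorname{Reach}(\Phi)\cap V_\theta=\emptyset$.

For Definition 1, the query says that $x,x'$ are similar inputs with different classes and that $y=f(x)$. The violations are
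$$V_\kappa=\{z\in\mathbb R^n:\operatorname{conf}(z)>\kappa\}. \tag{2}$$

Other properties fit the same form. With $z=f(x)$, $z'=f(x')$ and $t=\|x-x'\|_\infty$, the interface $(z,z',t)$ supports:

- symmetric confidence-based robustness [5];
- the Lipschitz property $|\operatorname{softmax}(z)_i-\operatorname{softmax}(z')_i|\le Kt$, mentioned in [1];
- tolerances that grow with the confidence, and tests on entropy or Kullback–Leibler divergence.

A fixed number of sigmoid or tanh neurons anywhere in the network is also covered, by adding their inputs and outputs to the interface.

**Definition 3.** A PL formula $\Psi(u',y)$ is an *$L$-exact abstraction* of $V_\theta$ if the following hold.

- *Soundness:* $V_\theta\subseteq\operatorname{Reach}(\Psi)$.
- *Completeness:* for every query $\Phi$ of length at most $L$, if $\operatorname{Reach}(\Phi)$ meets $\operatorname{Reach}(\Psi)$, then it meets $V_\theta$.

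For these queries, $\Phi\wedge\Psi$ is unsatisfiable exactly when the property holds. The formula $\Psi$ does not depend on the network.

### 3.2 Semialgebraic Interpolation

We first remove the exponential function for rational points.

**Theorem 1 (Interpolation).** *For every definable $S\subseteq\mathbb R^k$ there is a constant $c$ such that, for every $L$, some semialgebraic set $A$ of length at most $L^c$ satisfies*
$$S\cap\mathbb Q_L^k\subseteq A\subseteq S.$$
*In particular, $S\cap\mathbb Q^k$ is recognized by Boolean circuits of polynomial size.*

*Proof.* See Appendix A.2.

The idea is to enclose the boundary of $S$ in polynomially many thin semialgebraic tubes. Outside the tubes, membership is constant on connected components. Inside a tube, the $L$-bit rational points lie on an algebraic hypersurface of low degree. We repeat the argument within that hypersurface, using the *relative* boundary of $S$. After at most $k$ rounds only polynomially many points remain, and we list them.

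Theorem 1 implies the bound on rational points conjectured by Wilkie. A point of $S\cap\mathbb Q_L^k$ that lies on no semialgebraic arc in $S$ is isolated in $A$, and $A$ has polynomially many components. This is not an independent proof of that bound, since we use the main lemma of [13]. Unlike the bound, however, Theorem 1 has content for open sets such as (1), where every point lies on such an arc.

### 3.3 Exact Softmax Abstraction

Theorem 1 does not yet suffice, because a query need not have a counterexample with few bits. We therefore work with regions that have few bits and that no short query can split. They are defined by signs against all small integer vectors, as in the preprocessing of Frank and Tardos [17].

Let $H=2^{L^{c_0}}$ for a sufficiently large absolute integer constant $c_0$. Put
$$\mathcal H=\{a\in\mathbb Z^{s+1}:\|a\|_\infty\le H\},\qquad \Gamma=s!\,H^s.$$
For a tuple $v=(v_0,\dots,v_s)$ of vectors in $\mathbb R^{s+1}$, define
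$$\operatorname{cell}(v)=\Big\{y\in\mathbb R^s:\ (y,1)=\sum_{i=0}^s\lambda_iv_i\ \text{ for some }\lambda_0,\dots,\lambda_s>0\Big\}.$$
We call $v$ a *frame* if its entries are integers in $[-\Gamma,\Gamma]$ and there are no $a\in\mathcal H$ and $i,j$ with $\langle a,v_i\rangle>0>\langle a,v_j\rangle$.

**Lemma 1.** *Fix $s$.*

1. *Every point of $\mathbb R^s$ lies in the cell of a frame.*
2. *If $\Phi$ has length at most $L$, the cell of each frame is contained in $\operatorname{Reach}(\Phi)$ or disjoint from it.*
3. *Frames can be recognized in time polynomial in $L$.*

*Proof.* See Appendix A.3.

**Soundness and completeness.** Our abstraction is the union of those cells of frames that meet $V_\theta$. There can be exponentially many of them. However, the condition that $\operatorname{cell}(v)$ meets $V_\theta$ is a fixed definable condition on $(v,\theta)$, so Theorem 1 applies to it.

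**Theorem 2 (Exact abstraction).** *For every specification $V$ there are a constant $c$ and Boolean circuits $C_L$ of size at most $L^c$ with the following property. Given $C_L$ and any $\theta\in\mathbb Q_L^p$, an $L$-exact abstraction of $V_\theta$ can be written down in time $L^c$. Consequently, the set of safe pairs $(\Phi,\theta)$ is in coNP/poly.*

*Proof.* See Appendix A.4.

## 4 Encoding as Solver Constraints

The circuit $C_L$ accepts $(v,\theta)$ exactly when $v$ is a frame whose cell meets $V_\theta$. We turn it into a formula $\Psi$ in three steps.

**Selecting a cell.** Write the entries of $v$ as $v_{ij}=-\Gamma+\sum_t2^tb_{ijt}$, with $0\le t\le\lceil\log_2(2\Gamma)\rceil$. Each digit satisfies $b_{ijt}=0\vee b_{ijt}=1$.

**Checking the cell.** Express $C_L$ with NAND gates and give each gate a variable restricted to $\{0,1\}$. A gate $g$ with inputs $g',g''$ is described by $2\le g'+g''+2g\le3$. Fix the input bits of $\theta$, and set the output to $1$.

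**Placing the interface in the cell.** Introduce variables $\lambda_i>0$. The constraints
$$(b_{ijt}=1\vee\pi_{ijt}=0)\ \wedge\ (b_{ijt}=0\vee\pi_{ijt}=\lambda_i)$$
force $\pi_{ijt}=b_{ijt}\lambda_i$. The condition $y\in\operatorname{cell}(v)$ then becomes the linear system
$$(y,1)_j=\sum_i\Big(-\Gamma\lambda_i+\sum_t2^t\pi_{ijt}\Big)\qquad(1\le j\le s+1).$$

The conjunction $\Psi$ of these constraints has length polynomial in $L$ and the size of $C_L$. It satisfies
$$\operatorname{Reach}(\Psi)=\bigcup\{\operatorname{cell}(v):\ v\text{ a frame},\ \operatorname{cell}(v)\cap V_\theta\ne\emptyset\}. \tag{3}$$

## 5 Consequences for Verification

For the property of [1], the upper bound matches a lower bound up to the advice, and the advice can be computed.

**Theorem 3.** *Fix $n\ge2$. Deciding Definition 1 exactly, given a rational ReLU network with $n$ classes, a PL domain, a PL condition and a rational threshold, is in coNP/poly and is coNP-hard. For the specification (2), an algorithm computes the circuit $C_L$ from $n$ and $L$.*

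*Proof.* See Appendix A.5.

Some hyperproperties alternate quantifiers. One example says that every rejected input is near an accepted input around which the confidence stays high. When the numbers of features and classes are fixed, this is a first-order statement about the graph of the network, which is a set $\operatorname{Reach}(\Phi)$ of fixed ambient dimension.

**Theorem 4 (Alternation).** *Fix $s$ and a first-order sentence $\psi$ over $(\mathbb R,+,\cdot,<,\exp)$ with an additional $s$-ary predicate $P$. The set of queries $\Phi$ for which $\psi$ holds with $P=\operatorname{Reach}(\Phi)$ is in PH/poly.*

*Proof.* See Appendix A.6.

### 5.1 Discussion

**Precision and exactness.** An entire function can be approximated on a bounded interval to within $2^{-L}$ by a polynomial of degree $O(L)$. One might suspect that Theorem 2 follows from this alone. It does not. For two classes, softmax confidence is $\operatorname{Sig}(|z_1-z_2|)$, where $\operatorname{Sig}(t)=1/(1+e^{-t})$, and an arbitrarily small analytic change can destroy the result.

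**Theorem 5.** *For every $\delta>0$ there is an entire function $\gamma$, real and strictly increasing on $[0,1]$, with $\gamma(0)=1/2$ and $|\gamma-\operatorname{Sig}|\le\delta$ on $[0,1]$, that has the following property. If confidence is defined as $\gamma(|z_1-z_2|)$, then global robustness with rational tolerance and threshold is not in coNP/poly. This holds even for the single network $f(x)=(x,0)$ on $[-1,1]$.*

*Proof.* See Appendix A.7.

**Threats to validity.** Our results concern existence and size, and we report no implementation. Three limitations apply.

First, we do not construct $C_L$ in polynomial time, and we do not prove membership in coNP. The algorithm of Theorem 3 is an exhaustive search, run once for all networks and thresholds of a given size. For a general specification with rational constants, the same search is effective under Schanuel's conjecture [8]. The existence of $C_L$ needs no conjecture.

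Second, the exponent $c$ depends on the specification, and we have not estimated it. For general specifications, a bound polynomial in both $s$ and $L$ is unlikely. Applied to systems of quadratic equations with coefficients $\theta$, it would put the existential theory of the reals in NP/poly.

Third, exactness concerns the verdict. A model of $\Phi\wedge\Psi$ identifies a reachable cell that contains a true violation, but the model itself need not be that violation.

## 6 Conclusion

For any fixed number of classes, the transcendence of softmax forces neither spurious verdicts nor superpolynomial encodings on a piecewise-linear verifier. The reason is general: on rational inputs of bounded length, every fixed formula of the real exponential field can be replaced by a short algebraic one.

The main question left open is whether the advice can be removed. A first step would be a polynomial-time algorithm for comparison (1). It would also be useful to know whether the exact abstraction of (2) can be made convex for each predicted class, so that it adds no case splits.

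## References

1. A. Athavale, E. Bartocci, M. Christakis, M. Maffei, D. Nickovic, G. Weissenbacher. Verifying global two-safety properties in neural networks with confidence. CAV 2024. arXiv:2405.14400.
2. G. Katz et al. The Marabou framework for verification and analysis of deep neural networks. CAV 2019.
3. D. Wei et al. Convex bounds on the softmax function with applications to robustness verification. AISTATS 2023. arXiv:2303.01713.
4. S. Teuber, P. Kern, M. Janzen, B. Beckert. Revisiting differential verification: equivalence verification with confidence. arXiv:2410.20207.
5. A. Athavale, S. Teuber, M. Maffei, E. Bartocci, D. Nickovic, G. Weissenbacher. Differential zonotopes for verifying global robustness of DNNs. arXiv:2606.21282.
6. Yu. Nesterenko, M. Waldschmidt. On the approximation of the values of exponential function and logarithm by algebraic numbers. arXiv:math/0002047.
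7. O. Isac, Y. Zohar, C. Barrett, G. Katz. DNN verification, reachability, and the exponential function problem. CONCUR 2023.
8. A. Macintyre, A. J. Wilkie. On the decidability of the real exponential field. In *Kreiseliana*, A K Peters, 1996.
9. R. Ivanov, J. Weimer, R. Alur, G. J. Pappas, I. Lee. Verisig: verifying safety properties of hybrid systems with neural network controllers. HSCC 2019.
10. J. Gallego-Hernández, A. Mansutti. On the existential theory of the reals enriched with integer powers of a computable number. STACS 2025. arXiv:2502.02220.
11. E. Bombieri, J. Pila. The number of integral points on arcs and ovals. *Duke Math. J.* 59, 1989.
12. J. Pila, A. J. Wilkie. The rational points of a definable set. *Duke Math. J.* 133, 2006.
13. G. Binyamini, D. Novikov, B. Zak. Wilkie's conjecture for Pfaffian structures. *Ann. of Math.* 199, 2024.
14. P. Habegger. Diophantine approximations on definable sets. *Selecta Math.* 24, 2018.
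15. N. Balaji, S. Datta. USSR is in P/poly. SOSA 2024.
16. G. Katz, C. Barrett, D. L. Dill, K. Julian, M. J. Kochenderfer. Reluplex: an efficient SMT solver for verifying deep neural networks. CAV 2017.
17. A. Frank, É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* 7, 1987.
18. A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1996.
19. L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
20. S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.
21. J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoret. Comput. Sci.* 24, 1983.
22. H. W. Lenstra, Jr. Integer programming with a fixed number of variables. *Math. Oper. Res.* 8, 1983.
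23. M. Benedikt, L. Libkin. Relational queries over interpreted structures. *J. ACM* 47, 2000.

## A Appendix

### A.1 Results Used

**Fact 1** ([18]; [19, Ch. 4]). The real exponential field is o-minimal. Every definable set has the form $\{x:\exists y\ P(x,y,e^x,e^y)=0\}$, where $P$ is a real polynomial and exponentials are taken coordinatewise. For a nonempty definable set $X$, we have $\dim(\overline X\setminus X)<\dim X$.

**Fact 2** (Parametrization [13]). Fix a first-order formula $\chi$ over the ordered real field, with additional symbols for one binary relation and finitely many polynomials. There is a constant $c_\chi$ with the following property.

Interpret the relation as the graph of $\exp$ restricted to any interval $[-M,M]$, and the polynomial symbols as any real polynomials of degree at most $D$, where $D\ge1$. Suppose that $\chi$ then defines a set $Z\subseteq(0,1)^k$ of dimension $\mu$. For every $r\ge1$ there are at most $(2Dr)^{c_\chi}$ maps $\varphi:(0,1)^\mu\to Z$ of class $C^r$ such that:

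- $|\partial^\alpha\varphi_i|\le\alpha!$ for all $i$ and all $|\alpha|\le r$;
- every point of $Z$ is within $\ell_\infty$-distance $2^{-r}$ of a point in one of their images.

This is the polynomial Yomdin–Gromov lemma of [13] for restricted sub-Pfaffian sets, with covering error $2^{-r}$. In the terminology used there, $Z$ has bounded format and degree polynomial in $D$. Neither bound depends on $M$ or on the coefficients of the polynomials.

**Fact 3** ([20, Chs. 14 and 16]). For a fixed number of variables, quantifier elimination over the real field takes polynomial time. So does computing quantifier-free descriptions of all connected components of a semialgebraic set.

**Fact 4** ([21]). An irreducible variety $W\subseteq\mathbb C^k$ of dimension $w$ and degree at most $\Delta$ is the common zero set of polynomials of degree at most $\Delta$. Suppose that a polynomial of degree at most $D$ does not vanish identically on $W$. Then the irreducible components of its zero set in $W$ have dimension $w-1$, and their degrees sum to at most $\Delta D$.

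**Fact 5** ([22]). Integer linear feasibility in a fixed number of variables is decidable in polynomial time.

**Fact 6** (Natural-active collapse [23]). Let $\mathcal M$ be an o-minimal structure with quantifier elimination. For every first-order sentence over $\mathcal M$ with an additional relation symbol $R$, there is a sentence that agrees with it for all nonempty finite $R$ and whose quantifiers range only over the entries of tuples in $R$.

### A.2 Proof of Theorem 1

All polynomial bounds in this proof depend only on the original set $S$.

**Normalization.** Write $S$ as in Fact 1. The set $E=S\cap\mathbb Q_L^k$ is finite, so some $M$ bounds the coordinates of its points and of one witness $y$ for each point. Restricting all exponentials to $[-M,M]$ gives a subset of $S$ that still contains $E$. It suffices to find $A$ inside this subset, which we now call $S$.

Next apply $x\mapsto\frac12+2^{-L-2}x$ in each coordinate, and rename $2L+2$ as $L$. This substitution can be undone at polynomial cost in length. We now have:

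- $E\subseteq S\cap K$, where $K=[\frac14,\frac34]^k$;
- the coordinates of each point of $E$ have a common denominator at most $2^L$;
- $S$ is defined by a formula as in Fact 2, whose shape and degrees are independent of $L$.

**Claim.** *For each $w\in\{0,\dots,k\}$ there is a polynomial $p_w$ with the following property. If $F\subseteq E$ lies on an irreducible variety $W\subseteq\mathbb C^k$ of dimension $w$ and degree at most $\Delta$, then $F\subseteq A\subseteq S$ for some semialgebraic $A$ of length at most $p_w(L,\Delta)$.*

The theorem is the case $F=E$, $W=\mathbb C^k$, $\Delta=1$. The circuits evaluate the formula for $A$.

We prove the claim by induction on $w$. If $w=0$, then $F$ has at most one point and we take $A=F$. Let $w\ge1$, and set
$$\lambda=w(2L+6),\qquad d=2\lambda^{w-1},\qquad r=\lambda d,\qquad N=(d+1)^w.$$
These numbers are polynomial in $L$, and they satisfy
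$$r^{w-1}=d^w/2\le N/2,\qquad N\le2^{wd}. \tag{4}$$

**Step 1: a short description of the ambient set.** We have assumed nothing about the coefficients of the equations of $W$, so we first replace them.

The polynomials of degree at most $\Delta$ that vanish on $F$ form the kernel of a matrix with at most $(\Delta+1)^k$ columns. After clearing denominators in each row, its entries are integers of absolute value at most $2^{L\Delta}$. Choose a row basis and apply Cramer's rule. This gives a basis $G_1,\dots,G_t$ of the kernel with integer coefficients of bit length polynomial in $L$ and $\Delta$. Put
$$Y=\{x\in K:\ G_1(x)^2+\dots+G_t(x)^2=0\},$$
with $Y=K$ if $t=0$.

The set $Y$ is compact, contains $F$, and has polynomial length. The equations of $W$ from Fact 4 vanish on $F$, so they are complex linear combinations of the $G_i$. Hence $Y\subseteq W\cap\mathbb R^k$ and $\dim Y\le w$.

**Step 2: the relative boundary.** Let
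$$Z=\overline{Y\cap S}\ \cap\ \overline{Y\setminus S}.$$
Each point of $Z$ lies in $\overline X\setminus X$ for $X=Y\cap S$ or for $X=Y\setminus S$. By Fact 1, $Z$ is empty or has dimension $\mu\le w-1$.

A connected subset of $Y\setminus Z$ is covered by the two closures and misses their intersection. It is therefore contained in $S$ or disjoint from $S$.

**Step 3: semialgebraic tubes.** If $Z$ is empty, no tubes are needed. Otherwise, $Z$ is defined by a formula of fixed shape with polynomials of degree $O(\Delta)$. Fact 2 provides polynomially many maps $\varphi$.

Cut the domain of each map into $(4k)^\mu$ cubes of half-side $\rho=1/(8k)$. For a cube with centre $a$, take the Taylor polynomial of total degree less than $r$ of $u\mapsto\varphi(a+\rho u)$ at $u=0$. In each coordinate, the coefficient of $u^\alpha$ has absolute value at most $\rho^{|\alpha|}$. There are at most $k^j$ multi-indices of order $j$. Hence the Taylor remainder on the cube is at most $(k\rho)^r=8^{-r}$.

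Round all coefficients toward zero to multiples of $2^{-r}r^{-k}$, and call the resulting polynomial map $\psi$. Rounding changes values on $[-1,1]^\mu$ by at most $2^{-r}$.

For a polynomial $h=\sum_\alpha h_\alpha u^\alpha$, let $\|h\|=\sum_\alpha|h_\alpha|2^{|\alpha|}$. This norm is submultiplicative, and
$$\|\psi_i\|\le\sum_{j\ge0}(2k\rho)^j\le2. \tag{5}$$

Define the tube
$$U_\psi=\{x\in\mathbb R^k:\ \exists u\in[-1,1]^\mu\ \ \|x-\psi(u)\|_\infty\le4\cdot2^{-r}\}.$$
The tubes cover $Z$, because the covering, Taylor and rounding errors sum to less than $4\cdot2^{-r}$. By Fact 3, each tube is semialgebraic of polynomial length.

**Step 4: points outside the tubes.** Let $A_0$ be the union of those connected components of $Y\setminus\bigcup_\psi U_\psi$ that meet $F$. By Fact 3, $A_0$ has length polynomial in $L$ and $\Delta$. Since $F\subseteq S$, Step 2 gives $A_0\subseteq S$. Every point of $F$ outside the tubes lies in $A_0$.

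**Step 5: points inside a tube.** Choose $w$ coordinates that are algebraically independent on $W$. Let $\mathcal G$ be the set of the $N$ monomials in these coordinates with degree at most $d$ in each. We show that, for each tube $U_\psi$, some nontrivial linear combination of $\mathcal G$ vanishes on $F\cap U_\psi$.

Suppose not. Then there are $q_1,\dots,q_N\in F\cap U_\psi$ for which the matrix $B=(g(q_j))_{j\le N,\ g\in\mathcal G}$ is nonsingular. Each row becomes integral after multiplication by a positive integer at most $2^{Lwd}$. Therefore
$$|\det B|^{1/N}\ge2^{-Lwd}. \tag{6}$$

Choose $u_j\in[-1,1]^\mu$ with $\|q_j-\psi(u_j)\|_\infty\le4\cdot2^{-r}$. Both $q_j$ and $\psi(u_j)$ lie in $[-2,2]^k$, so the mean value theorem gives
$$|g(q_j)-g(\psi(u_j))|\le2wd\cdot2^{wd-r}.$$
By (5), $\|g\circ\psi\|\le2^{wd}$. Let $T_g$ consist of the terms of $g\circ\psi$ of total degree less than $r$. The remaining terms contribute at most $2^{wd-r}$ on $[-1,1]^\mu$. Hence
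$$|g(q_j)-T_g(u_j)|\le(2wd+1)2^{wd-r}\le2^{3wd-r}=2^{-wd(2L+3)}=:\eta .$$

The polynomials $T_g$ lie in a space of dimension at most $r^{w-1}$. By (4), the matrix $(T_g(u_j))$ has rank at most $N/2$. It differs from $B$ by at most $N\eta$ in operator norm, so at least $N/2$ singular values of $B$ are at most $N\eta$. All singular values of $B$ are at most $N$, since its entries lie in $[0,1]$. Using (4) again,
$$|\det B|^{1/N}\le N\eta^{1/2}\le2^{-wd(L+1/2)}.$$
This contradicts (6).

**Step 6: recursion.** The polynomial from Step 5 has degree at most $wd$. By the choice of coordinates, it does not vanish identically on $W$. By Fact 4, $F\cap U_\psi$ is covered by at most $\Delta wd$ irreducible varieties of dimension $w-1$ and degree at most $\Delta wd$.

Apply the induction hypothesis to the part of $F$ on each of these varieties, for every tube. Let $A$ be the union of $A_0$ and the resulting sets. Then $F\subseteq A\subseteq S$, and the length of $A$ is at most
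$$\operatorname{poly}(L,\Delta)\cdot\big(1+p_{w-1}(L,\Delta wd)\big),$$
which is polynomial in $L$ and $\Delta$. ∎

### A.3 Proof of Lemma 1

*Part 1.* Given $y$, consider the cone
$$C=\{t\in\mathbb R^{s+1}:\ \langle a,t\rangle\ge0\text{ for all }a\in\mathcal H\text{ with }\langle a,(y,1)\rangle\ge0\}.$$
Since $\mathcal H=-\mathcal H$, no element of $\mathcal H$ takes both a positive and a negative value on $C$. Since $\mathcal H$ contains the unit vectors, $C$ lies in an orthant and is generated by its extreme rays.

Each extreme ray satisfies $s$ independent equations with normals in $\mathcal H$. It is therefore spanned by a vector of signed $s\times s$ minors, which are integers of absolute value at most $\Gamma$. By Carathéodory's theorem, $(y,1)\in C$ is a combination with positive coefficients of at most $s+1$ such vectors. Padding with zero vectors gives a frame whose cell contains $y$.

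*Part 2.* Let $v$ be a frame and $a\in\mathcal H$. The nonzero numbers among the $\langle a,v_i\rangle$ all have the same sign. Hence the sign of $\langle a,(y,1)\rangle$ is constant on $\operatorname{cell}(v)$. It remains to show that these signs determine membership in $\operatorname{Reach}(\Phi)$.

Fixing the truth values of its atoms writes $\Phi$ as a disjunction of systems $A_1u+A_2y\mathrel{\triangleleft}b$. Each system has at most $L$ rows, each strict or weak, and we may clear denominators. By Motzkin's transposition theorem, such a system is solvable in $u$ exactly when
$$\xi^{\mathsf T}(b-A_2y)\ge0\quad\text{for all }\xi\ge0\text{ with }\xi^{\mathsf T}A_1=0,$$
with strict inequality whenever $\xi$ is nonzero on a strict row.

It suffices to test generators of the extreme rays of this cone of multipliers. By Cramer's rule, they can be chosen integral with polynomially many bits. For a large enough $c_0$, each resulting inequality in $y$ has its coefficient vector in $\mathcal H$.

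*Part 3.* For each pair $i,j$, test whether some $a\in\mathbb Z^{s+1}$ satisfies $\|a\|_\infty\le H$, $\langle a,v_i\rangle\ge1$ and $\langle a,v_j\rangle\le-1$. By Fact 5 this takes polynomial time. ∎

### A.4 Proof of Theorem 2

The set
$$S=\{(v,\theta)\in\mathbb R^{(s+1)^2+p}:\ \operatorname{cell}(v)\cap V_\theta\ne\emptyset\}$$
is definable and does not depend on $L$. A frame together with a parameter in $\mathbb Q_L^p$ is a rational point with polynomially many bits. Theorem 1 and Lemma 1(3) therefore give a circuit $C_L$ of polynomial size that accepts $(v,\theta)$, for $\theta\in\mathbb Q_L^p$, exactly when $v$ is a frame and $(v,\theta)\in S$. Section 4 turns $C_L$ and $\theta$, in polynomial time, into a formula $\Psi$ satisfying (3).

*Soundness.* A point of $V_\theta$ lies in the cell of a frame by Lemma 1(1). That cell meets $V_\theta$, so it is contained in $\operatorname{Reach}(\Psi)$.

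*Completeness.* Let $\Phi$ have length at most $L$, and suppose that $\operatorname{Reach}(\Phi)$ meets $\operatorname{Reach}(\Psi)$. By (3), it meets the cell of a frame that contains a point of $V_\theta$. By Lemma 1(2), it contains the whole cell, including that point.

*Complexity.* For inputs of a given length, choose $L$ polynomial in that length so that $\Phi$ has length at most $L$ and $\theta\in\mathbb Q_L^p$. With $C_L$ as advice, safety reduces in polynomial time to the unsatisfiability of the PL formula $\Phi\wedge\Psi$, which is in coNP. ∎

### A.5 Proof of Theorem 3

*Upper bound.* The query of Section 3.1 can be built from the instance in polynomial time. Apply Theorem 2 to the specification (2).

*Lower bound.* We use the usual encoding of propositional formulas by ReLU networks (cf. [16]). Given a 3-CNF formula on $m$ variables, let $x=(x_0,\dots,x_m)$ range over $[0,1]^{m+1}$. Give each literal the value $x_i$ or $1-x_i$, and each clause the maximum value of its literals. Let $t(x)$ be the minimum of $x_0$ and all clause values. A ReLU network of polynomial size computes the logits
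$$\big(t(x)-\tfrac34,\ 0,\ -n-1,\ \dots,\ -n-1\big).$$
Take all tolerances equal to $1$, and $\kappa=1/2$.

If $t(x)>1/2$, rounding $x$ gives a satisfying assignment. So for an unsatisfiable formula the class is always $2$, and the network is 2-safe. For a satisfiable formula, some input has $t=1$ and class $1$. Any input with $x_0=0$ has class $2$ and confidence
$$\big(1+e^{-3/4}+(n-2)e^{-n-1}\big)^{-1}>\tfrac12 .$$
The network is then not 2-safe.

*Computability.* It suffices to decide, for rational $v$ and $\kappa$, whether $\operatorname{cell}(v)$ meets $V_\kappa$. We can then compute the required finite truth table and search for a smallest circuit that agrees with it. This circuit has polynomial size by Appendix A.4.

We use a change of variables as in [9] and treat the constant $e$ as in [10]. Fourier–Motzkin elimination describes $\operatorname{cell}(v)$ by strict and weak inequalities $\sum_ja_jz_j\mathrel{\triangleleft}b$ with integer coefficients. With $\omega_j=e^{z_j}>0$, these become
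$$\prod_j\omega_j^{a_j}\mathrel{\triangleleft}e^b,$$
and the confidence test becomes $\max_i\omega_i>\kappa\sum_j\omega_j$.

Treat $e$ as a free positive variable and eliminate the $\omega_j$ over the real field. What remains is a Boolean combination of sign conditions on integer polynomials at $e$. A nonzero integer polynomial does not vanish at $e$, so its sign is found by computing enough digits. ∎

### A.6 Proof of Theorem 4

Let $\Phi$ have length $L$. Let $R$ be the finite relation of arity $(s+1)^2$ consisting of the zero tuple and all frames whose cells meet $\operatorname{Reach}(\Phi)$. The zero tuple has an empty cell. By Lemma 1,
$$y\in\operatorname{Reach}(\Phi)\iff\exists v\,\big(R(v)\wedge y\in\operatorname{cell}(v)\big).$$
Substitute this formula for $P$ in $\psi$. The result is a fixed sentence in which only $R$ depends on $\Phi$.

Expand the real exponential field by a predicate for every definable set. The expansion is o-minimal and has quantifier elimination. By Fact 6, the sentence is equivalent to a fixed sentence whose quantifiers range over the entries of $R$. Its atoms are instances of $R$ and of finitely many definable predicates.

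The entries of $R$ are integers with polynomially many bits. Membership in $R$ is in NP, by Lemma 1(3) and PL satisfiability. So is the property of being an entry of $R$. By Theorem 1, the definable predicates can be evaluated on these integers in polynomial time with polynomial advice. The number of quantifiers is fixed, so the problem lies in PH/poly. ∎

### A.7 Proof of Theorem 5

We adapt the familiar construction of analytic curves with many rational points (cf. [11, 12]). Assume $\delta\le1/10$. By the Weierstrass approximation theorem, there is a rational polynomial $\gamma_0$ with $\gamma_0(0)=1/2$ and $|\gamma_0'-\operatorname{Sig}'|\le\delta/2$ on $[0,1]$. Put $\eta_0=\delta$.

Given the rational polynomial $\gamma_{j-1}$, choose $\ell_j\ge j$ so large that the following hold, where $t_i=i/2^{\ell_j}$ and the indices $1\le i\le2^{\ell_j}$ are encoded with $\ell_j$ bits.

1. The map $i\mapsto(t_i,\gamma_{j-1}(t_i))$ has a Boolean circuit of size at most $\ell_j^3$. This is possible because a fixed rational polynomial can be evaluated with $O(\ell_j^2)$ gates.
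2. Some set $T_j\subseteq\{1,\dots,2^{\ell_j}\}$ has no nondeterministic circuit of size at most $2^{\ell_j/2}$. This is possible because there are only $2^{O(\ell_j2^{\ell_j/2})}$ such circuits.

Let $P_j$ be a rational polynomial with $P_j(0)=0$, with $P_j(t_i)=1$ for $i\in T_j$, and with $P_j(t_i)=-1$ for $i\notin T_j$. Choose a rational $\eta_j>0$ such that $|\eta_jP_j'|\le\eta_{j-1}/4$ on the complex disc of radius $j$. Put $\gamma_j=\gamma_{j-1}+\eta_jP_j$.

On $[0,1]$ we have $|\eta_jP_j|\le\eta_{j-1}/4$. Since $|P_j(1)|=1$, this gives $\eta_j\le\eta_{j-1}/4$. Hence the $\gamma_j$ converge locally uniformly to an entire function $\gamma$ with $\gamma(0)=1/2$. On $[0,1]$,
$$|\gamma'-\operatorname{Sig}'|\le\delta/2+\delta/3,\qquad|\gamma-\gamma_j|\le\eta_j/3.$$
As $\operatorname{Sig}'>0.19$ on $[0,1]$, the first bound shows that $\gamma$ is strictly increasing and within $\delta$ of $\operatorname{Sig}$ there. The second shows that
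$$\gamma(t_i)>\gamma_{j-1}(t_i)\iff i\in T_j. \tag{7}$$

Now consider $f(x)=(x,0)$ on $[-1,1]$ with tolerance $\epsilon\in(0,1]$. If $x$ and $x'$ are within $\epsilon$ and have different classes, then $|x|\le\epsilon$. Equality is attained at $x=-\epsilon$, $x'=0$. Robustness at threshold $\kappa$ therefore fails exactly when $\gamma(\epsilon)>\kappa$.

By (7), it fails for $\epsilon=t_i$ and $\kappa=\gamma_{j-1}(t_i)$ exactly when $i\in T_j$. If robustness were in coNP/poly, condition 1 would give the sets $T_j$ nondeterministic circuits of size polynomial in $\ell_j$. For large $j$ this contradicts condition 2. ∎
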